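# Growth of Background Knowledge and the Learnability of Determinate Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when the depth bound on determinate clauses can be dropped. The determinate predicates are total functions of a fixed signature, drawn from any class closed under direct products, and the other predicates are arbitrary. The hypothesis is one nonrecursive determinate clause, and targets are measured with their terms unfolded. The *growth* of a class counts the terms that behave differently on a sample.

Under a non-uniform exponential time hypothesis, quasi-polynomial PAC-learnability is equivalent to quasi-polynomial growth. If the functions are bijections given with their inverses, or include group operations, then under the same hypothesis polynomial PAC-learnability is equivalent to polynomial growth, and one propositionalization algorithm is optimal up to a polynomial for every such class. This equivalence fails for arbitrary functions.

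For bijections we also characterize, unconditionally, when any polynomial set of features makes the clauses linearly separable. For the finite actions of a finitely generated linear group, assuming $NP \not\subseteq P/poly$, clauses are polynomially PAC-learnable exactly when the group is virtually nilpotent, and consistency is tractable exactly when it is finite.

## 1 Introduction

The basic positive results of inductive logic programming (ILP) concern determinate clauses of bounded depth and arity [26]. Kietz and Džeroski [18] asked whether these restrictions can be relaxed. They showed that without the depth bound, finding a consistent clause is PSPACE-hard. They also observed that with it, the problem is only a compact form of a propositional one, obtained by the LINUS transformation [20].

Their reduction uses arbitrary automata as background knowledge. But background predicates usually obey laws: moves on a board commute, and subtraction undoes addition. This leaves two questions. Which laws make the depth bound unnecessary? And when it is unnecessary, can a learner do substantially better than propositionalization?

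We use the example format of their reduction, together with their distinction between determinate and discriminative literals. Fix a finite set $\Sigma$ of function symbols, a target predicate $h$ of arity $r\ge1$, and finitely many *test predicates* of arity at most $j$. The test predicates include equality and a unary predicate $f$.

**Definition 1 (Learning over a class of skeletons)** A *skeleton* is a finite nonempty $\Sigma$-algebra $A$. It is described by the facts $p(a_1,\dots,a_k,b)$ for which $p^A(a_1,\dots,a_k)=b$. Let $\mathcal K$ be a nonempty class of skeletons, closed under isomorphism and direct products.

- An *example* is a ground clause with head $h(a_1,\dots,a_r)$, where the $a_i$ belong to some $A\in\mathcal K$. Its body contains the facts of $A$ and an arbitrary set of test facts over $A$. Equality is always the identity. The *size* of the example is $|A|$.
- A *hypothesis* is one nonrecursive function-free Horn clause with head $h(X_1,\dots,X_r)$. Each body literal either introduces one new variable as the output of a function in $\Sigma$, or contains no new variable.
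- A hypothesis *covers* an example if it $\theta$-subsumes it, after equations have been removed by unifying their variables.

The *ILP-problem* for $\mathcal K$ is to find a hypothesis that covers the given positive examples and none of the given negative ones, or to report that none exists.

Throughout, "class" means a class as in this definition. In particular, the skeletons satisfying a set of Horn integrity constraints form a class, provided there are any.

Sections 2 and 3 define the learning models and three growth functions. Section 4 gives algorithms whose cost is governed by these functions. Section 5 proves lower bounds, of which the computational ones assume a non-uniform exponential time hypothesis. They match the algorithms up to a logarithmic factor in the exponent for every class, and up to a polynomial for the classes we call reversible. Section 6 turns the criteria for bijective predicates into algebraic ones. We conclude by relating the results to earlier work.

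## 2 Learnability Models

Substituting terms for the new variables turns a hypothesis into a conjunction of *atoms* $Q(t_1,\dots,t_k)$. Here $Q$ is a test predicate and the $t_i$ are $\Sigma$-terms in $X_1,\dots,X_r$. Every such conjunction arises in this way. A hypothesis covers an example iff all its atoms are true there, which can be tested in polynomial time.

The *size* of a term or clause is the number of symbols in this unfolded form. For unary functions, this measure gives the same notion of polynomial learnability as clause length. For higher arities, a shared subterm of the target is counted each time it occurs. A learner's output may share subterms freely.

**Definition 2 (PAC-learning)** A *PAC-learner* for $\mathcal K$ receives examples of size at most $n_e$, drawn from an arbitrary distribution and labelled by a clause of size at most $n_c$. With probability at least $1-\delta$ it outputs a hypothesis of error at most $\epsilon$. It is *polynomial* if its sample size and time are polynomial in $n_e,n_c,1/\epsilon,1/\delta$. If such an algorithm may output any polynomial-time classifier, $\mathcal K$ is *polynomially predictable*.

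Let $T$ be nondecreasing, with $T(n)\ge n$. A PAC-learner has *cost* $T$ if $T(n)$ examples and steps suffice when $n_e,n_c,1/\epsilon\le n$ and $\delta=1/2$. An algorithm for the ILP-problem has cost $T$ if it takes at most $T(n)$ steps on up to $n$ examples of size at most $n$.

**Definition 3 (Propositionalization)** Let $P(n)$ be the least $p$ for which some map from the examples of size at most $n$ to $\mathbb R^p$ turns every clause of size at most $n$ into a linear threshold function. The class is *propositionalizable* if $P$ is polynomially bounded.

The features need not be literals, or even computable. For constant $k$, the definition covers transformations to $k$-DNF, $k$-CNF and $k$-decision lists over polynomially many features.

We use the non-uniform, almost-everywhere form of the exponential time hypothesis [17]. A 3-CNF formula in $d$ variables is given as a subset of the $8d^3$ possible disjunctions.

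**Hypothesis (H)** *There is $\eta>0$ such that, for all sufficiently large $d$, every Boolean circuit deciding satisfiability of these formulas has at least $2^{\eta d}$ gates.*

Logarithms are binary unless written $\ln$, and asymptotic bounds are for $n\ge2$.

## 3 Restrictions of the Background Knowledge

**Definition 4 (Growth)** A *table* is a list of *rows* $(A_i,\bar a_i)$ with $A_i\in\mathcal K$ and $\bar a_i\in A_i^r$. Its size is $\sum_i|A_i|$. The *column* of a term $t$ is the list of its values $t^{A_i}(\bar a_i)$.

The *growth* $\gamma(n)$ is the largest number of distinct columns of terms of size at most $n$ in a table of size at most $n$. The *total growth* $\omega(n)$ is defined in the same way, with no bound on the terms.

**Definition 5 (Reversible class)** $\mathcal K$ is a *permutation class* if all symbols are unary and there is an involution $p\mapsto p^{-1}$ of $\Sigma$ such that $p$ and $p^{-1}$ denote inverse bijections in every skeleton. It is *reversible* if it is a permutation class, or if two fixed symbols denote the multiplication and inversion of a group on every skeleton. In the second case the other functions are unrestricted.

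In a permutation class, a term is a word $w$ applied to a variable. We write $a\cdot w$ for its value at $a$, reading $w$ from left to right.

**Definition 6 (Representation growth)** For a permutation class, take one copy of each skeleton with at most $n$ elements. Let $G_n$ be the group generated by $\Sigma$ on their disjoint union. Then $R(n)$ is the number of inequivalent irreducible complex representations that occur in this permutation representation of $G_n$.

**Example 1** Let $east$ and $north$ be commuting bijections, with inverses $west$ and $south$. There are $4^i$ words of length $i$, but $\gamma(n)=O(n^2)$. Cycles of distinct prime lengths show that $\omega$ is superpolynomial.

Next take products of the rings $\mathbb Z_k$, with only addition, negation and $1$ in $\Sigma$. Then $\gamma(n)\le(2n+1)^{r+1}$. If multiplication is added, terms of size $O(l)$ denote all natural numbers below $2^l$. The first $l$ primes distinguish these numbers, so $\gamma$ is not even quasi-polynomial. All three classes are reversible. ◇

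## 4 Positive Results

### 4.1 Learning by Merging Columns

The first algorithm is the LINUS transformation, with terms identified when they agree on the sample. This identification is familiar in program synthesis [2], and the greedy step is Haussler's [15]. The algorithm knows nothing about $\mathcal K$.

**Algorithm 1** Regard the $m\ge2$ examples as a table. For $s=1,2,\dots$ do the following.

1. Store one smallest term for each column of a term of size at most $s$. These are obtained from the variables and constants by applying symbols to terms stored earlier.
2. Form all atoms over the stored terms. Keep those that are true in every positive example.
3. Choose up to $\lceil s\ln m\rceil+1$ of these atoms, each false in as many remaining negative examples as possible. If no negative example remains, output their conjunction.

**Theorem 1** *For every class, Algorithm 1 is a PAC-learner with sample size $m$ polynomial in $n_c,1/\epsilon,\log(1/\delta)$. Its time is polynomial in $m,n_e,n_c$ and $\gamma(n_c+mn_e)$. The ILP-problem on examples of total size $N$ is solvable in time polynomial in $N$ and $\omega(N)$.*

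**Proof:** Replacing a subterm by a smallest term with the same column preserves the column and does not increase the size. So step 1 is correct. As arities are fixed, each round takes time polynomial in $s$, the input and the number of columns.

In round $s=n_c$, every atom of the target agrees on the sample with a stored atom. Hence at most $s$ of the kept atoms exclude all negative examples, and each greedy choice excludes at least a $1/s$ fraction of those remaining. The algorithm therefore stops by this round, with a consistent clause of size $O(n_c^2\log m)$. Occam's razor [3] gives the sample bound.

For the ILP-problem, close the columns of the variables under $\Sigma$. Introduce one variable and one determinate literal for each new column, and add every test on the variables that holds in all positive examples. This clause excludes every example that is excluded by some clause covering the positive ones. It is thus consistent if any clause is. □

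### 4.2 Prediction over Permutation Classes

**Theorem 2** *A permutation class with polynomially bounded $R$ is propositionalizable and polynomially predictable. The prediction algorithm does not depend on the class.*

**Proof:** Put $n=n_e$ and $G=G_n$. Let $V$ be the real span of the indicator functions $g\mapsto[a\cdot g=b]$, where $a,b$ lie in a skeleton of size at most $n$. These are matrix coefficients of representations whose irreducible constituents have dimension at most $n$. So $D=\dim V\le n^2R(n)$.

Give $V$ the inner product of the uniform distribution on $G$, and let $\phi_1,\dots,\phi_D$ be an orthonormal basis. Evaluation at $g$ is a functional with squared norm $\sum_i\phi_i(g)^2$. This is independent of $g$, since $V$ is invariant under translation. Averaging over $g$ shows that it equals $D$.

The *type* $\tau$ of an atom consists of its predicate $Q$ and the variables $X_{i_1},\dots,X_{i_k}$ to which its words are applied. For an example $e$ with head $h(\bar a)$, put
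$$F_{e,\tau}(g_1,\dots,g_k)=[\,Q(a_{i_1}\cdot g_1,\dots,a_{i_k}\cdot g_k)\text{ is false in }e\,].$$
Summing over the tuples outside $Q$ shows that $F_{e,\tau}\in V^{\otimes k}$. There are constantly many types. Thus $\Phi(e)=(F_{e,\tau})_\tau$ lies in a space of dimension $O(D^j)$ and has norm $O(1)$.

The number of target atoms false in $e$ is a sum of at most $n_c$ evaluations. It therefore equals $\langle\alpha,\Phi(e)\rangle$ for some $\alpha$ with $\|\alpha\|\le n_cD^{j/2}$. This number is $0$ on positive examples and at least $1$ on negative ones. Hence the class is propositionalizable, and the perceptron on $(\Phi(e),1)$ makes $O(n_c^2D^j)$ mistakes [27].

The perceptron needs only the inner products $\langle F_{e,\tau},F_{e',\tau}\rangle$. For uniform $g$, the pair $(a\cdot g,a'\cdot g)$ is uniform on the orbit of $(a,a')$ in the product of the two skeletons. This orbit is found by graph search. An inner product is then an average over at most $n^{2j}$ tuples of pairs, and is computable in polynomial time without constructing $G$. The conversion of mistake bounds to PAC guarantees [22] completes the proof. □

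### 4.3 A Learnable Class of Superpolynomial Growth

The next result shows that a lower bound valid for all classes cannot match Theorem 1 exactly.

**Theorem 3** *Take three unary functions, $r=1$, and only the tests $f$ and equality. There is a class with $\gamma(n)\ge n^{\Omega(\log n)}$ that is polynomially PAC-learnable and has a polynomial ILP-problem.*

**Proof:** Let $\Sigma=\{0,1,\#\}$. For $d\ge1$, the skeleton $A_d$ has two sinks, $yes$ and $no$, and states $(i,v)$ with $1\le i\le d$ and $v\in\{0,1\}^{\le d}$.

- For $i>1$, bits fix $(i,v)$, and $\#$ sends it to $(i-1,v)$.
- In $(1,v)$, reading the first bit of $v$ deletes that bit. If $v$ is empty, $\#$ leads to $yes$. Every other move leads to $no$.

Split a word into blocks at the symbols $\#$. It sends $(i,v)$ to $yes$ iff its $i$th block is terminated by $\#$ and equals $v$. Let $\mathcal K$ consist of the products of the $A_d$. The table of all states of $A_d$ has size $2^{O(d)}$. The words with $d$ terminated blocks of length $d$ have $2^{d^2}$ distinct columns in it. This proves the growth bound.

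Let the examples have size at most $n$, and put $L=\lfloor\log n\rfloor$. Since $|A_d|\ge2^d$, the indices of the factors of an example sum to at most $L$. So there are at most $n$ possible products, and at most $n^2$ with a start state. By comparing reachable parts, we identify each example with one of them in polynomial time. The non-sink coordinates $(i,v)$ of its start state satisfy $\sum i\le L$.

On these skeletons, every word is equivalent to one with $p\le L$ terminated blocks and a final block, where each block has length at most $L$ or is the *default* $0^{L+1}$.

Given a negative example $e$, we search for an atom that is false in $e$ and true in all positive examples. An atom has at most two words. Try each of the polynomially many choices of the predicate and, for each word, of $p$ and the final block. Start with all terminated blocks set to the default and marked *open*.

If the current atom is wrong on one of these examples, pick such an example. Branch over the words and over its coordinates $(i,v)$ for which $i\le p$ and block $i$ is open. In that branch, set block $i$ to $v$ and close it.

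This search is complete. Suppose a solution agrees with the choices and closed blocks so far. For one of its words, it must differ from the current atom at some coordinate $(i,v)$ of the chosen example. If $i>p$, the resulting state depends only on $p$ and the final block. If $i\le p$, it depends only on whether block $i$ equals $v$. So block $i$ is open, and in the solution it equals $v$.

Give a branch for $(i,v)$ the weight $i/(2L)$. The weights at a node sum to at most $1$. A path closes each block at most once, so the product of its weights is at least
$$\bigl(L!/(2L)^L\bigr)^2\ge 6^{-2L}.$$
The tree therefore has at most $6^{2L}=n^{O(1)}$ leaves, and depth at most $2L$.

Run the search for each negative example that is not yet excluded. This solves the ILP-problem. With each atom found, record its predicate, the product and start state of its negative example, and the values of its words there. No record repeats, since otherwise the earlier atom would already have excluded the later example. The output thus has at most $2n^4$ atoms, each of size $O(L^2)$, however large the sample is. Occam's razor gives PAC-learnability. □

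## 5 Negative Results

We use the Sauer–Shelah lemma [29]: a family of subsets of an $n$-element set that shatters no set of more than $d$ elements has at most $\sum_{i\le d}\binom ni\le(n+1)^d$ members.

### 5.1 Nonlearnability over Arbitrary Classes

**Theorem 4** *Assume (H). If a class has a PAC-learner of cost $T$, then $\gamma(n)\le T(n^8)^{O(\log n)}$. If its ILP-problem has an algorithm of cost $T$, the same bound holds for $\omega(n)$.*

The proof is a reduction from satisfiability. We have no control over the skeletons, so truth assignments must be read off the columns that they happen to provide.

**Definition 7 (Coding)** A *coding* of a table consists of maps $\lambda_i:A_i\to\{0,1\}^{d_i}$, where $d_i\ge0$. Its *length* is $d=\sum d_i$. The *code* $\lambda(t)$ of a term is the concatenation of the strings $\lambda_i(t^{A_i}(\bar a_i))$. The coding has *loss at most $k$ at size $s$* if the terms of size at most $s$ have at least $2^{d-k}$ distinct codes.

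**Lemma 1** *Suppose a table of size at most $n$ has a coding of length $1\le d\le n$ with loss at most $k$ at size $s$. A PAC-learner of cost $T$ yields circuits of size $2^kT(20n^3+s)^{O(1)}$ for 3-SAT on $d$ variables. An ILP-algorithm of cost $T$ yields circuits of size $2^kT(20n^3)^{O(1)}$, regardless of $s$.*

**Proof:** Let $\varphi$ be a nonempty formula, and identify its variables with the positions of the code. Each disjunction of $\varphi$ concerns three rows $i,i',i''$, not necessarily distinct. Make a positive example on $A_i\times A_{i'}\times A_{i''}$, whose head combines $\bar a_i,\bar a_{i'},\bar a_{i''}$ coordinatewise. Let $f$ hold at $(b,b',b'')$ iff $\lambda_i(b),\lambda_{i'}(b'),\lambda_{i''}(b'')$ make at least one of the three respective literals true. Include no other test facts.

As the only negative example, take the first positive example with its $f$-facts removed. Call the resulting sample $E_\varphi$. It has at most $9n^3$ examples, each of size at most $n^3$.

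Terms are evaluated coordinatewise in a product. So if $\lambda(t)$ satisfies $\varphi$, the single atom $f(t)$ is consistent with $E_\varphi$. Conversely, a consistent clause has an atom that is true in all positive examples and false in the negative one. This atom must have the form $f(t)$, and then $\lambda(t)$ satisfies $\varphi$.

Give each example probability greater than $1/(20n^3)$. Run the PAC-learner with $\epsilon=1/(20n^3)$ for at most $T(20n^3+s)$ steps, and accept if it outputs a hypothesis consistent with $E_\varphi$. This test never accepts an unsatisfiable formula. If the code of a term of size at most $s$ satisfies $\varphi$, it accepts with probability at least $1/2$. An ILP-algorithm gives such a test with no reference to $s$.

Let $Z$ be the set of codes of terms of size at most $s$. A random list of $d2^k$ translates $Z\oplus z$ misses a given string with probability at most $\exp(-d)<2^{-d}$. So some such list covers $\{0,1\}^d$. Apply the test to $\varphi(x\oplus z)$ for each $z$ in this list. Every satisfiable formula is now accepted with probability at least $1/2$.

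After $8d^3+1$ repetitions, one choice of random bits works for all formulas. Fix these bits, the translates, the coding and the product skeletons in the circuit. □

**Proof of Theorem 4:** Take a table of size at most $n$ that attains $\gamma(n)$. Represent a column $(b_i)_i$ by the set of pairs $(i,b_i)$. There are at most $n$ possible pairs. If $d$ is the largest size of a shattered set of pairs, then $\gamma(n)\le(n+1)^d$. We may assume $d\ge1$.

The pairs $(i,b)$ of a shattered set belong to distinct rows. Put $\lambda_i(x)=[x=b]$ on those rows, and $d_i=0$ on the others. This coding has length $d$ and loss $0$ at size $n$. Lemma 1 and (H) give $d=O(\log T(n^8))$. The proof for $\omega$ is the same, with no bound on the terms. □

**Corollary 5** *Assume (H). A class has a PAC-learner of quasi-polynomial cost iff $\gamma$ is quasi-polynomially bounded. The same holds for the ILP-problem and $\omega$. If a class is polynomially PAC-learnable, then Algorithm 1 learns it at cost $n^{O(\log n)}$.*

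By Theorem 3, the factor $\log n$ in Theorem 4 cannot be improved.

### 5.2 Nonlearnability over Reversible Classes

For reversible classes this factor disappears.

**Theorem 6** *Assume (H). If a reversible class has a PAC-learner of cost $T$, then $\gamma(n)\le T(n^8)^{O(1)}$. If its ILP-problem has an algorithm of cost $T$, the same bound holds for $\omega(n)$.*

The idea is that reversibility lets us change one row while preserving earlier ones. For terms $u,v,w$, define a term $[u,v,w]$ as follows. In a permutation class, where we require all three terms to use the same variable, apply the word $u$, then the inverse of $v$, then $w$. With group operations, take the product $(uv^{-1})w$. In both cases the size is at most $|u|+|v|+|w|+3$, and the following hold on every row.

- **(P1)** If $u$ and $v$ have the same value, then $[u,v,w]$ has the value of $w$.
- **(P2)** For fixed $v$ and $w$, terms $u$ with different values give different values of $[u,v,w]$.

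**Lemma 2** *Suppose that, in a table over a reversible class, the terms of size at most $s$ have $g>r$ distinct columns. Then there are distinct rows, renumbered $1,\dots,m$, and integers $2\le b_i\le|A_i|$ with $\prod b_i\ge g/r$, such that:*

*(a) for each $1\le l\le m$, the first $l$ rows have a coding of length between $l/8$ and $l$, with loss $0$ at size $(2s+3)l+1$;*

*(b) the $m$ rows have a coding of length $\sum\lfloor\log b_i\rfloor$, with loss at most $m$ at size $(2s+3)m+1$.*

**Proof:** Let $U_1$ be a set of at least $g/r$ terms of size at most $s$ with distinct columns. In a permutation class, choose them with a common variable.

While $|U_i|>1$, select as row $i$ a row on which $U_i$ takes $b_i\ge2$ values. Let $U_{i+1}$ be a largest subset of $U_i$ that is constant on this row. The terms of $U_i$ agree on all earlier rows, so no row is selected twice. Also $|U_{i+1}|\ge|U_i|/b_i$, which gives $\prod b_i\ge g/r$. Fix a term $v_i\in U_i$ for each $i$.

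Given $l$ and lengths $d_1,\dots,d_l$, choose all values of $\lambda_1,\dots,\lambda_l$ independently and uniformly. Fix strings $z_i\in\{0,1\}^{d_i}$. We try to construct a term with code $z_1\cdots z_l$, starting from a variable $w_0$ (the common variable in a permutation class).

Suppose $w_{i-1}$ has been constructed, depending only on $\lambda_1,\dots,\lambda_{i-1}$. By (P1), the terms $[u,v_i,w_{i-1}]$ with $u\in U_i$ agree with $w_{i-1}$ on all earlier rows. By (P2), they take at least $b_i$ values on row $i$. So with conditional probability at least
$$q_i=1-(1-2^{-d_i})^{b_i},$$
$\lambda_i$ maps one of these values to $z_i$. Let $w_i$ be the first term for which this happens.

The term $w_l$ has size at most $(2s+3)l+1$. By averaging, some coding realizes at least a fraction $\prod q_i$ of all strings at this size.

For (a), take $d_i=1$. Then $q_i\ge3/4$, and there are at least $(3/2)^l$ codes. The entropy bound gives
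$$\sum_{i\le l/8}\binom li\le2^{0.55l}<(3/2)^l.$$
So the codes shatter a set of at least $l/8$ positions. Keep only these positions.

For (b), take $l=m$ and $d_i=\lfloor\log b_i\rfloor$. Then $q_i\ge1-\exp(-1)>1/2$. □

**Proof of Theorem 6:** We may assume $\gamma(n)>r$. Apply Lemma 2 with $s=n$ to a table attaining $\gamma(n)$. Both codings have length at most $n$ and use terms of size at most $6n^2$. Note that $20n^3+6n^2\le n^8$.

Part (a) with $l=m$, together with Lemma 1 and (H), gives $m=O(\log T(n^8))$. This bounds the loss in part (b). A second application of Lemma 1 and (H) now gives
$$\tfrac12\log\frac{\gamma(n)}r\le\sum_i\lfloor\log b_i\rfloor=O\bigl(m+\log T(n^8)\bigr)=O(\log T(n^8)).$$
For $\omega$, take $s$ large enough to reach every column, and use the second part of Lemma 1. □

**Corollary 7** *Assume (H), and let the class be reversible. It is polynomially PAC-learnable iff $\gamma$ is polynomially bounded. Its ILP-problem is polynomial iff $\omega$ is polynomially bounded. If any PAC-learner has cost $T$, then Algorithm 1 has cost $T(n^{O(1)})^{O(1)}$.*

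### 5.3 Limits of Propositionalization

The converse of Theorem 2 needs no complexity assumption.

**Theorem 8** *For every permutation class there is a constant $c$ such that $P(cn^6)+1\ge\sqrt{R(n)/(64n^3)}$.*

We use a bound of Forster et al. [11]. If $W$ is a real $M\times M'$ matrix whose entries have absolute value at least $1$, then every matrix with the same signs has rank at least $\sqrt{MM'}/\|W\|$. Here $\|W\|$ is the spectral norm.

**Proof:** Among the representations counted by $R(n)$, select $R'\ge R(n)/2$ so that no two are complex conjugates. For each selected $\rho$, choose an orbit $O_\rho$, in a skeleton of size at most $n$, whose permutation representation contains $\rho$. Fix a point $a_\rho\in O_\rho$. Let $U_\rho$ be the space of real functions on $O_\rho$ lying in the sum of the isotypic components of $\rho$ and $\bar\rho$.

Project a standard Gaussian vector orthogonally onto $U_\rho$. This space is nonzero and invariant, and the action is transitive. So all coordinates of the projection have the same variance $\sigma^2>0$. A coordinate has absolute value below $\sigma/(2n)$ with probability less than $1/(2n)$, and above $2\sigma\sqrt n$ with probability at most $1/(4n)$. By a union bound and rescaling, there is $\psi_\rho\in U_\rho$ with
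$$1\le|\psi_\rho(b)|\le4n^{3/2}\quad\text{for all }b\in O_\rho.$$
Let $e_\rho$ be an example on this skeleton with first head argument $a_\rho$, in which $f$ holds exactly where $\psi_\rho$ is positive. By Schur orthogonality, the functions $g\mapsto\psi_\rho(a_\rho\cdot g)$ are pairwise orthogonal on $G_n$.

We now replace uniform elements of $G_n$ by short words. Consider a walk that, at each step, stays put with probability $1/2$ and otherwise applies a uniform symbol of $\Sigma$. On the orbit of a pair $(a_\rho,a_{\rho'})$, this is a lazy, symmetric, connected chain with at most $n^2$ states. Its nonzero transition probabilities are at least $1/(2|\Sigma|)$, so its spectral gap is $\Omega(n^{-4})$. Counting skeletons gives $R(n)\le n^2(n!)^{|\Sigma|}$. Hence, after $\ell=O(n^6)$ steps, each of these chains is within $L_1$-distance $1/R(n)$ of uniform.

Index the rows of $W$ by the $M=(2|\Sigma|)^\ell$ equally likely step sequences $w$, using $|\Sigma|$ idle symbols. Put $W_{w,\rho}=\psi_\rho(a_\rho\cdot w)$. The matrix $W^{\mathsf T}W/M$ has diagonal entries at most $16n^3$. Its other entries have absolute value at most $16n^3/R(n)$. Thus $\|W\|^2\le32n^3M$, and every matrix with the signs of $W$ has rank at least $\sqrt{R'/(32n^3)}$.

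Finally, $W_{w,\rho}>0$ iff the clause with the single atom $f(X_1\cdot w)$ covers $e_\rho$. This clause has size at most $\ell+2$. A linear threshold representation of these clauses in dimension $p$ can be made strict on the finitely many $e_\rho$. It then gives a matrix with these signs and rank at most $p+1$. □

**Corollary 9** *A permutation class is propositionalizable iff $R$ is polynomially bounded. In that case it is polynomially predictable.*

## 6 The Learnable Permutation Classes

We need a finitary form of Gromov's theorem on polynomial growth [14]. It goes back to Breuillard, Green and Tao [5]. The following statement is the Cayley graph case of [31, Corollary 2.4].

**Theorem 10 ([5, 31])** *For every $d$ there are $k_0$ and $c$ with the following property. Let a group $G$ be generated by a finite symmetric set $S$ containing the identity, and suppose $|S^k|\le k^d$ for some $k\ge k_0$. Then $G$ has a normal subgroup $H\subseteq S^k$ such that $G/H$ has a nilpotent subgroup of index and nilpotency class at most $c$.*

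A *group of degree $n$* of a permutation class is the group generated by $\Sigma$ on a disjoint union of its skeletons with $n\ge2$ elements in total.

**Theorem 11** *Assume (H), and let $\mathcal K$ be a permutation class.*

*(I) Its ILP-problem is polynomial iff, for some $c$, all its groups of degree $n$ have order at most $n^c$.*

*(II) It is polynomially PAC-learnable iff, for some $c$, each of its groups $G$ of degree $n$ has a normal subgroup $H$ of order at most $n^c$ such that $G/H$ has a nilpotent subgroup of index and nilpotency class at most $c$.*

**Proof:** Let $G$ have degree $n$, and let $S$ consist of its generators and the identity. Make one row $(A,(a,\dots,a))$ for each of the $n$ points. This table has size at most $n^2$, and distinct elements of $G$ have distinct columns in it. Conversely, a column of any table is determined by a variable and an element of the group on its skeletons. With Corollary 7, this proves (I).

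For (II), suppose first that $\gamma$ is polynomially bounded. For $k\ge n^2$ the same table gives $|S^k|\le\gamma(k+1)\le k^d$, where $d$ depends only on the class. Apply Theorem 10 with $k=\max(n^2,k_0)$. Then $|H|\le k^d=n^{O(1)}$.

Conversely, suppose the condition holds, and let $G$ be the group on the skeletons of a table of size at most $n$. The nilpotent subgroup of $G/H$ has at most $c|\Sigma|$ Schreier generators. Modulo $H$, each element of $S^n$ is a product of at most $n$ of them and one of at most $c$ coset representatives. The free nilpotent group of rank $c|\Sigma|$ and class $c$ has polynomial growth [33]. So there are at most $rc\,|H|\,n^{O(1)}$ columns of terms of size at most $n$. Corollary 7 completes both directions. □

For a group $\Gamma$ with a finite symmetric generating set $\Sigma$, let $\mathcal K(\Gamma)$ be the class of all finite sets with an action of $\Gamma$. Its integrity constraints are the defining relations of $\Gamma$. If $\Gamma$ is *linear*, that is, a group of matrices over a field, the criteria become simpler and a weaker assumption suffices. Recall that a group is *virtually nilpotent* if it has a nilpotent subgroup of finite index.

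**Theorem 12** *Assume $NP\not\subseteq P/poly$, and let $\Gamma$ be a finitely generated linear group. Then $\mathcal K(\Gamma)$ is polynomially PAC-learnable iff $\Gamma$ is virtually nilpotent. Its ILP-problem is polynomial iff $\Gamma$ is finite.*

**Proof:**

*The if direction.* A column is determined by a variable and an element of $\Gamma$. Virtually nilpotent groups have polynomial growth [33], so both claims follow from Theorem 1.

*The only if direction.* Suppose $\Gamma$ is not virtually nilpotent. By the theorems of Tits, Milnor and Wolf [32, 25, 33], its ball of radius $n$ has $2^{\Omega(n)}$ elements. By [4, Theorem 1.1], there is $c$ such that every nonidentity element of length at most $2n$ survives in a quotient of order at most $n^c$.

Form a table from the regular actions of all quotients of order at most $n^c$, with the identity as head argument. Distinct elements of the ball have distinct columns. In Lemma 2 we have $b_i\le n^c$, so $m=\Omega(n/\log n)$. For large $n$, apply part (a) with $l=\lceil\sqrt n\rceil$. The first $l$ rows form a table of polynomial size, with a coding of length at least $\sqrt n/8$ and loss $0$ at polynomial size. By Lemma 1, a polynomial PAC-learner or ILP-algorithm would put 3-SAT in $P/poly$.

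It remains to treat the ILP-problem when $\Gamma$ is infinite and virtually nilpotent. Then some subgroup $U$ of finite index maps onto $\mathbb Z$. For each of the first $l$ primes $p$, take the action of $\Gamma$ on the cosets of the preimage of $p\mathbb Z$, starting at the trivial coset. Code this row by the indicator of that coset. The table has size polynomial in $l$. By the Chinese remainder theorem, the elements of $U$ realize all $2^l$ codes. The second part of Lemma 1 applies. □

**Example 2** Table 1 shows that the three notions differ. All the groups in it are linear. The first two result columns follow from Theorem 12, and their negative entries assume $NP\not\subseteq P/poly$.

| $\Gamma$ | Polynomial ILP-problem | Polynomially PAC-learnable | Propositionalizable |
|---|---|---|---|
| finite | yes | yes | yes |
| $\mathbb Z^k$ ($k\ge1$), integer Heisenberg group | no | yes | yes |
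| $\langle a,t\mid tat^{-1}=a^2\rangle$, $SL_3(\mathbb Z)$ | no | no | yes |
| $\mathbb Z_2\wr\mathbb Z$, free group of rank 2 | no | no | no |

Table 1: Determinate clauses of unbounded depth over $\mathcal K(\Gamma)$

The last column follows from Corollary 9. Finitely generated solvable groups of finite rank have polynomially many subgroups of index at most $n$ [23]. Each subgroup contributes at most $n$ representations to $R(n)$. This covers the second row and the first group of the third. The group $SL_3(\mathbb Z)$ has polynomially many irreducible representations of dimension at most $n$ [24].

For the last row, let $I\subseteq\mathbb Z_k$. On $\mathbb Z_k\times\mathbb Z_2$, let $t$ increment the first coordinate, and let $a$ flip the second when the first lies in $I$. This defines an action of both groups. The word $a^{z_0}t\cdots a^{z_{k-1}}t$ sends $(0,0)$ to $(0,\sum_{i\in I}z_i)$. So, for $n=2k$, the space $V$ in the proof of Theorem 2 contains functions that restrict to all $2^k$ characters of $\mathbb Z_2^k$. Hence $R(2k)\ge2^k/(4k^2)$. ◇

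## 7 Discussion

Under (H), the remark of Kietz and Džeroski that determinate learning is essentially propositional extends well beyond bounded depth. In the setting of Definition 1, listing the distinct columns is optimal up to a logarithmic factor in the exponent for every class, and up to a polynomial for every reversible class. For permutation classes, consistency, PAC-learning and propositionalization are governed by three different quantities: group order, word growth and representation growth.

The earlier negative results for deep determinate clauses, due to Kietz and Džeroski [18] and Cohen [9, 10], construct particular hard background knowledge. Cohen's results hold for arbitrary predictors, under cryptographic assumptions. Theorems 4 and 6 instead apply to whichever class is given, but require a clause as output. The third row of Table 1 shows that some restriction on the output is necessary.

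The closest work on structured background knowledge is by Horváth and Turán [16]. They treat a single binary predicate forming a forest or a union of cycles, and observe that over cycles the shortest consistent clause can be exponentially long. Ten Cate et al. [7] stress that hardness of consistency implies nonlearnability only when consistent hypotheses are short. Here that distinction appears as the difference between $\omega$ and $\gamma$. The classifications of Chen and Valeriote [8] and of ten Cate [6] fix a finite domain and let the number of variables grow, whereas we fix the signature and let the domain grow. Li [21] studies learning a group element when the labels are the images of points. Our labels reveal only whether a clause holds.

Several ingredients of the proofs are borrowed. Non-uniform reductions through a shattered set appear in [28]. Lemma 1 uses the Pitt–Valiant sampling argument as presented in [18], Lautemann's translates [19] and Adleman's derandomization [1]. The sequence of rows in Lemma 2 is modelled on Sims's stabilizer chains [30]. Kernels computed on product graphs are known from [12]. Random walks were used in [13] to prove lower bounds for the dual problem, in which the automaton is the target.

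The lower bounds rely on the test facts being arbitrary, and they do not cover definitions with several clauses. For nonreversible classes, Theorem 3 shows that polynomial growth is not the criterion for polynomial learnability, and we do not know what replaces it. Finally, Theorem 8 excludes only linear threshold representations. Whether superpolynomial representation growth excludes every polynomial predictor, under a standard assumption, remains open.
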